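\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\OR}{OR}

\title{A Short Proof of the Identification Criterion\\ for Missingness Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under \emph{missingness interference}, the value recorded for one unit depends on which other units are observed. For graphical models of this kind, Srinivasan, Bhattacharya, Nabi, Ogburn and Shpitser characterized identification of the \emph{full-observability law} by the absence of \emph{e-colluding paths}. We give a short, self-contained proof of their criterion. Soundness follows by comparing two candidate laws one missingness pattern at a time. Completeness follows from one explicit family of binary distributions that serves for every path. No interaction terms, nested Markov models or parameter counts are needed. The original proof discards the counterfactuals that lie outside the full-observability law. We show that in some mixed graphs this step fails, along with the statement as printed, and we state the criterion in a form that accounts for it. The full law criterion for i.i.d.\ data follows as a special case.
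\end{abstract}

\section{Introduction}
\label{sec:intro}

Records go missing in nearly every empirical study, often for reasons that involve the lost values themselves. Graphical models make assumptions about those reasons explicit \cite{mohan,bhattacharya}. For independent and identically distributed (i.i.d.) data they give an exact answer: the full law is identified if and only if no variable is joined to its own missingness indicator by a collider path \cite{nabi}. Srinivasan et al.\ \cite{srinivasan} carried this theory over to dependent data. Their main result \cite[Theorem 4]{srinivasan} concerns missingness interference, where a variable has one counterfactual version for each missingness pattern of the units that affect it. The role of the full law is then taken by the full-observability law, and the obstructions are the e-colluding paths.

The proof in \cite{srinivasan} follows that of \cite{nabi}. For soundness, it expands the missingness mechanism in odds ratios \cite{chen07} and treats the terms order by order, referring to \cite{nabi,malinsky} for the higher orders. For completeness, it introduces fixing, intrinsic sets and the M\"obius parameterization of the nested Markov model. It then passes to a shortest path and counts parameters for four types of path and two projections. Explicit counterexamples are known for particular structures: \cite{bhattacharya} treated the colluder; \cite{nabi} tabulated a small case; and \cite{karvanen} recently extended the self-censoring example along colluding paths that are accompanied by a directed path, where even the target law is not identified.

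In this paper each half of the proof is reduced to one observation.

\emph{Soundness} holds because a variable that is unseen in some missingness pattern has the same conditional distribution, given all other variables, as it has in a pattern with one fewer zero. These conditionals and the observed margin determine the joint distribution. Recursion over patterns goes back, for the no self-censoring model, to Sadinle and Reiter \cite{sadinle}, who apply it to log-linear interaction terms; see also \cite{shpitser16,chen22}. That full conditionals determine a positive density is due to Brook \cite{brook}. Combining the two ideas removes the interaction terms.

\emph{Completeness} holds because a self-censored bit can be split into shares, one for each vertex of the path before the indicator. The bit is biased only when the indicator is zero, and in that event one share is unseen. Parity constructions along bidirected edges are familiar from causal identification \cite{shpitser06} and from work on hidden variable models \cite{evans}. The one used here needs no minimality of the path and has the same formula for all types of path.

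One point in the statement needs care. The proof in \cite{srinivasan} takes it that the counterfactuals outside the full-observability law can be projected out without adding edges or changing Markov blankets. We prove the criterion for every mixed graph with that property, and for every DAG covered by the original statement. The property does not follow from the assumption printed in \cite{srinivasan}, and without it both directions of the printed statement can fail. We therefore prove each direction in a form that makes no assumption on these counterfactuals.

Sec.~\ref{sec:prelim} sets up the model. Sec.~\ref{sec:id} contains the results, two illustrations, and two counterexamples to the printed statement. Sec.~\ref{sec:iid} specializes to i.i.d.\ data, and Sec.~\ref{sec:discussion} describes what remains open. The proofs are collected in the Appendix.

\section{Graphical Models and Missingness Interference}
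\label{sec:prelim}

\subsection{Graphical Models}

An acyclic directed mixed graph (ADMG) has directed ($\to$) and bidirected ($\leftrightarrow$) edges and no directed cycle. A DAG is an ADMG without bidirected edges. An interior vertex of a path is a \emph{collider} if both of its path edges have an arrowhead at it. A \emph{collider path} is a path whose interior vertices are all colliders; a single edge counts as one.

The \emph{latent projection} of a graph onto a vertex set $\V$ is formed from the paths between members of $\V$ whose interior vertices are all non-colliders outside $\V$. Each such path becomes an edge with the same end marks. Projections may be computed in stages. If a law factorizes according to a DAG, then m-separation in the latent projection onto $\V$ implies conditional independence in $p(\V)$ \cite{richardson03,nested}. This is the only outside result we use, and we need just one case of it:
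\begin{equation}
\text{no collider path joins $A$ and $B$ in the projection}
\quad\Longrightarrow\quad A \ci B \mid \V\setminus\{A,B\}.
\label{eq:markov}
\end{equation}
Indeed, every path from $A$ to $B$ then has a non-collider in the conditioning set.

\subsection{Missingness Interference}

We use the model of \cite{srinivasan} with lighter notation. A block of units has binary missingness indicators $\R=(R_1,\dots,R_K)$ and observed proxies $\Z=(Z_1,\dots,Z_n)$. Let $S_i\subseteq\{1,\dots,K\}$ list the indicators that index the counterfactuals of $Z_i$, namely its own indicator and those of its affectors. Write
\[
X_i = Z_i^{(1,\,\mathbf{r}_{\mathrm{aff}(i)}=\one)}
\]
for the counterfactual with all of these set to $1$. Let $\X=(X_1,\dots,X_n)$, and let $\W$ collect all other counterfactuals. In \cite{srinivasan} these sets are $\tilde\Z^{(\mathbf r=\one)}$ and $\tilde\Z^{(\mathbf r\neq\one)}$. Consistency says that
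\begin{equation}
Z_i=\begin{cases}
X_i & \text{if $R_k=1$ for all $k\in S_i$},\\
\text{``?'' or a member of $\W$, as selected by $\R$} & \text{otherwise.}
\end{cases}
\label{eq:consistency}
\end{equation}
Fully observed covariates, if there are any, are included in $\X$ with $S_i=\emptyset$.

A \emph{missing data ADMG with missingness interference} is an ADMG $\G$ on $\X\cup\W\cup\R$ in which no indicator is a parent of a member of $\X\cup\W$. We leave the proxies out of the graph, since they are childless and determined by \eqref{eq:consistency}. The model of $\G$ consists of the laws $p(\X,\W,\R)$ that arise from a hidden variable DAG with latent projection $\G$. As in \cite[Sec.~2.1]{srinivasan}, laws are positive: they have strictly positive densities with respect to a product of $\sigma$-finite measures. Identities between densities hold almost everywhere.

The \emph{observed data law} is $p(\Z,\R)$, and the \emph{full-observability law} is $p(\X,\R)$. A quantity is \emph{identified} if it is a functional of the observed data law, that is, if any two laws in the model with the same observed data law agree on it.

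\section{Identification of the Full-Observability Law}
\label{sec:id}

\subsection{The Graphical Criterion}

The following assumption and structures are those of \cite{srinivasan}.

\begin{asmp}\label{asmp}
No member of $\W$ is a parent of a member of $\R$.
\end{asmp}

For $k\in S_i$, we use these names.\footnote{The definitions in \cite{srinivasan} are written for $R_k\in\R_{\mathrm{aff}(i)}$. The proof there includes a variable's own indicator, as it must, since ordinary self-censoring prevents identification. We also omit a side condition on $R_j$ in the definition of an e-colluder: the structure is an e-colluding path whether or not that condition holds.}
\begin{enumerate}
\item \emph{e-self-censoring} is an edge $X_i\to R_k$.
\item An \emph{e-colluder} is a structure $X_i\to R_j\leftarrow R_k$.
\item An \emph{e-colluding path} is a collider path between $X_i$ and $R_k$.
\end{enumerate}

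There are two ways to remove $\W$ from $\G$. Let $\G^-$ be the result of deleting it, and let $\G^+$ be the latent projection onto $\X\cup\R$. Thus $\G^-$ is a subgraph of both $\G$ and $\G^+$. Our first theorem does not require Assumption~\ref{asmp}.

\begin{thm}\label{thm:main}
Let $\G$ be a missing data ADMG with missingness interference.
\begin{enumerate}
\item[(a)] If $\G^+$ has no e-colluding path, then the full-observability law is identified. It is given by
\begin{align}
p(\X,\R)&=\frac{p(\X,\R=\one)}{p(\R=\one\mid\X)}\times p(\R\mid\X),
\label{eq:ipw}\\
p(\R\mid\X)&=\frac1{\sigma(\X)}\prod_{k=1}^K p(R_k\mid\R_{-k}=\one,\X)
\prod_{k=2}^K\OR(R_k,\R_{<k}\mid\R_{>k}=\one,\X),
\label{eq:or}
\end{align}
and every factor in these formulas is identified. Here $\sigma$ is the normalizing function, and
\[
\OR(R_k,\R_{<k}\mid\R_{>k}=\one,\X)=
\frac{p(R_k\mid\R_{<k},\R_{>k}=\one,\X)}{p(R_k=1\mid\R_{<k},\R_{>k}=\one,\X)}
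\cdot\frac{p(R_k=1\mid\R_{-k}=\one,\X)}{p(R_k\mid\R_{-k}=\one,\X)}.
\]
\item[(b)] If $\G^-$ has an e-colluding path, then the full-observability law is not identified.
\end{enumerate}
\end{thm}

The two parts together give the criterion of \cite[Theorem 4]{srinivasan}.

\begin{thm}\label{thm:criterion}
Let $\G$ be a missing data ADMG with missingness interference that satisfies Assumption~\ref{asmp}.
\begin{enumerate}
\item[(a)] If projecting out $\W$ adds no edges, then the full-observability law is identified if and only if the resulting graph has no e-colluding path.
\item[(b)] If $\G$ is a DAG, or more generally has no bidirected edge at an indicator, then the full-observability law is identified if and only if $\G$ has no e-self-censoring and no e-colluder. These are then the only possible e-colluding paths.
\end{enumerate}
In both cases the identifying functional is \eqref{eq:ipw}--\eqref{eq:or}.
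\end{thm}

Both theorems are proved in the Appendix. Under Assumption~\ref{asmp}, the premise of Theorem~\ref{thm:criterion}(a) holds whenever no member of $\W$ is a parent of a member of $\X$. An e-colluding path from $X_i$ to $R_k$ exists exactly when $X_i$ is in the Markov blanket of $R_k$. So if the projection also preserves Markov blankets, as the proof in \cite{srinivasan} supposes, the criterion may be read in $\G$ itself.

For illustration, take the two graphs in \cite[Fig.~7]{srinivasan}, where $S_1=S_2=\{1,2\}$ and $S_3=\{3\}$. In the first, the edges at the indicators are $X_3\to R_1$, $X_3\to R_2$ and $R_1\to R_2\to R_3$, so there is no e-colluding path. No member of $\X$ is seen in the pattern $(0,1,0)$. The proof obtains the full conditionals of $X_1$ and $X_2$ from the pattern $(1,1,0)$, and that of $X_3$ from $(0,1,1)$. Those two patterns borrow in turn from $(1,1,1)$.

The second graph contains the e-colluder $X_2\to R_3\leftarrow R_1$. Here the proof takes all variables other than $R_3$ to be independent fair bits, and sets
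\[
p(R_3=0\mid x_2,r_1)=\tfrac12\{1+\theta(1-r_1)(-1)^{x_2}\}.
\]
The parameter $\theta$ acts only when $R_1=0$. In that event $X_2$ is unseen, and $\theta$ averages out.

\subsection{The Role of the Remaining Counterfactuals}
\label{sec:counter}

As printed, \cite[Theorem 4]{srinivasan} reads e-colluding paths in $\G$ and assumes only Assumption~\ref{asmp}. Neither direction holds for all ADMGs in that form. Consider a dyad with $S_1=\{1,2\}$ and $S_2=\{2\}$, so that $\W$ has the single member $W=Z_1^{(1,r_2=0)}$. Both graphs below satisfy Assumption~\ref{asmp}, and both join the two versions of $Z_1$ by a bidirected edge, as is the convention in \cite{srinivasan}.

First, let the only edges be $X_1\leftrightarrow W\leftrightarrow R_2$. They form an e-colluding path in $\G$. Yet $\X\ci\R$, so $p(\X,\R)=p(\X\mid\R=\one)\,p(\R)$ is identified.

Second, let the only edges be $X_1\leftrightarrow W\to X_2\leftrightarrow R_1$. Then $\G$ has no e-colluding path. For binary variables and $|\theta|<1$, put
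\[
p_\theta(x_1,x_2,w,r)=2^{-5}\,\{1+\theta(-1)^{x_1+w}\}\,\{1+\tfrac12(1-r_1)(-1)^{w+x_2}\}.
\]
This law is in the model: one hidden variable carries $(X_1,W)$, the other carries $R_1$, and $X_2$ is drawn given $W$ and the latter. If $r\ne(1,1)$, then $X_1$ is unseen, and summing over $x_1$ removes $\theta$. If $r=(1,1)$, then the last factor is $1$ and $W$ is unseen, and summing over $w$ removes $\theta$. The observed data law is therefore free of $\theta$. But $\E_\theta[(-1)^{X_1+X_2}\mid R_1=0]=\theta/2$, so $p(\X,\R)$ is not identified.

Hence $\G$ cannot replace $\G^-$ in Theorem~\ref{thm:main}(b), nor $\G^+$ in Theorem~\ref{thm:main}(a).

\section{Implications for I.I.D.\ Settings}
\label{sec:iid}

Without missingness interference, $\W$ is empty and each partially observed variable has only its own indicator in $S_i$. Then $\G^-=\G=\G^+$, the full-observability law is the full law, and Theorem~\ref{thm:criterion} becomes the criterion of Nabi, Bhattacharya and Shpitser \cite{nabi} for DAGs and ADMGs. Our argument does not use their result, so it reproves it. It thereby also covers target law dependence and missingness process dependence, the two other entanglements in \cite{srinivasan}. Since the sets $S_i$ are arbitrary, the theorems apply equally to a single unit whose later measurements depend on whether earlier ones were taken.

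\section{Discussion}
\label{sec:discussion}

We have derived the e-colluding path criterion from one induction and one family of distributions. The induction uses only \eqref{eq:markov}, and the family needs only one hidden variable per bidirected edge. The theorems therefore hold equally for the ordinary and nested Markov models of $\G$, which satisfy \eqref{eq:markov} and contain the hidden variable model \cite{nested}.

Theorem~\ref{thm:main} does not decide the graphs in which $\G^+$ has an e-colluding path and $\G^-$ has none. In such graphs some member of $\W$ is a parent of a variable in the full-observability law, and the patterns in which it is observed may carry information about that law. These graphs lie outside the argument of \cite{srinivasan} as well, and Sec.~\ref{sec:counter} shows that the printed criterion can give the wrong answer for them. We leave their classification open.

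\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]\

\medskip\noindent
\textbf{Soundness:} \emph{If $\G^+$ has no e-colluding path, then $p(\X,\R)$ is identified.}

By \eqref{eq:markov}, every law in the model satisfies
\begin{equation}
X_i\ci R_k\mid \X_{-i},\R_{-k}\qquad\text{for all $i$ and all $k\in S_i$.}
\label{eq:ci}
\end{equation}
Let $p$ and $q$ be laws in the model with the same observed data law. We show that $p(x,r)=q(x,r)$ by induction on the number of zeros in $r$. Let
\[
M=\{i : r_k=0\text{ for some }k\in S_i\}.
\]
By \eqref{eq:consistency}, the variables $\X_{-M}$ are observed when $\R=r$, so $p(x_{-M},r)=q(x_{-M},r)$. This settles the case $M=\emptyset$, and in particular $r=\one$.

Given $i\in M$, choose $k\in S_i$ with $r_k=0$, and let $r^i$ be $r$ with $r_k$ changed to $1$. By \eqref{eq:ci}, the induction hypothesis, and \eqref{eq:ci} again,
\begin{equation}
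p(x_i\mid x_{-i},r)=p(x_i\mid x_{-i},r^i)=q(x_i\mid x_{-i},r^i)=q(x_i\mid x_{-i},r).
\label{eq:borrow}
\end{equation}
So the ratio $\rho=p(x,r)/q(x,r)$ does not depend on $x_i$. This holds for each $i\in M$, so $\rho$ is a function of $x_{-M}$ alone.\footnote{Change the coordinates in $M$ one at a time. Since the dominating measure is a product, Fubini's theorem makes this valid almost everywhere.} Integrating $p(x,r)=\rho\,q(x,r)$ over $x_M$ gives $p(x_{-M},r)=\rho\,q(x_{-M},r)$. Hence $\rho=1$.

\medskip\noindent
\textbf{Completeness:} \emph{If $\G^-$ has an e-colluding path, then $p(\X,\R)$ is not identified.}

Let the path be $X_i=V_0,V_1,\dots,V_m=R_k$, with $k\in S_i$. Take all $N$ variables in $\X\cup\W\cup\R$ to be binary.\footnote{If larger state spaces are prescribed, split each into two sets of positive measure, and draw the value from a fixed positive density on the set named by the bit.} For $|\theta|<1$, define the positive law
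\begin{equation}
p_\theta(x,w,r)=2^{-N}\bigl\{1+\theta\,(1-r_k)\,(-1)^{v_0+\dots+v_{m-1}}\bigr\}.
\label{eq:family}
\end{equation}
When $r_k=1$, the term in $\theta$ vanishes. When $r_k=0$, flipping $x_i=v_0$ reverses the sign of that term and, by \eqref{eq:consistency}, changes nothing that is observed. So the observed data law does not depend on $\theta$. The full-observability law does, because the path lies in $\X\cup\R$ and
\[
\E_\theta\bigl[(-1)^{V_0+\dots+V_{m-1}}\mid R_k=0\bigr]=\theta.
\]

It remains to check that $p_\theta$ is in the model. Let the variables off the path be independent fair bits. Independently of these and of each other, take fair bits $U_1,\dots,U_{m-1}$ and a pair $(U_m,R_k)$ with law $\frac14\{1+\theta(1-r_k)(-1)^{u_m}\}$. With $U_0=0$, set
\[
V_j=U_j+U_{j+1}\pmod 2,\qquad 0\le j\le m-1.
\]
The map from $(U_1,\dots,U_m)$ to $(V_0,\dots,V_{m-1})$ is a bijection of $\{0,1\}^m$, and $V_0+\dots+V_{m-1}=U_m\pmod 2$. So the resulting law is \eqref{eq:family}.

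Each independent ingredient is carried by one edge of the path.
\begin{itemize}
\item For $1\le j<m$, the bit $U_j$ is used only by $V_{j-1}$ and $V_j$. If their edge is bidirected, let $U_j$ be its hidden parent. Otherwise, since interior vertices are colliders, the edge is $V_0\to V_1$, and $U_1$ is $V_0$ itself.
\item The pair $(U_m,R_k)$ is used only by $V_{m-1}$ and $V_m=R_k$. If their edge is bidirected, let the pair be its hidden parent. If it is $V_{m-1}\leftarrow R_k$, draw $U_m$ given $R_k$ within the equation for $V_{m-1}$. If it is $V_{m-1}\to R_k$, then $m=1$ and $U_1=V_0$, and we draw $R_k$ given $V_0$.
\end{itemize}
All other edges go unused. Thus $p_\theta$ arises from the DAG obtained from $\G$ by replacing each bidirected edge with a hidden parent, and this DAG has latent projection $\G$.

\medskip\noindent
\textbf{The functional in part (a).}
Equation \eqref{eq:ipw} is the chain rule. For \eqref{eq:or}, put $f_k=p(\R_{\le k}=r_{\le k},\R_{>k}=\one\mid x)$ for $0\le k\le K$. The definition of $\OR$, which gives the value $1$ for $k=1$, says that
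\[
p(r_k\mid\R_{-k}=\one,x)\,\OR(r_k,r_{<k}\mid\R_{>k}=\one,x)
=p(R_k=1\mid\R_{-k}=\one,x)\,\frac{f_k}{f_{k-1}}.
\]
The product over $k$ telescopes to $f_K=p(r\mid x)$ times a factor free of $r$, which proves \eqref{eq:or}. Every factor in \eqref{eq:ipw}--\eqref{eq:or} is a functional of $p(\X,\R)$, and so is identified.
\end{proof}

\noindent\emph{Remark.}
The induction also computes the law. Fix a reference point $x^*$ (almost any will do), and let $x^i$ be $x$ with $x_j$ replaced by $x_j^*$ for all $j\in M$ with $j>i$. Then
\[
p(x,r)=p(x_{-M},r)\,\frac{b(x)}{\int b(x)\,dx_M},
\qquad
b(x)=\prod_{i\in M}\frac{p(x_i\mid x^i_{-i},r^i)}{p(x_i^*\mid x^i_{-i},r^i)}.
\]
Indeed, by \eqref{eq:borrow} each $r^i$ may be replaced by $r$, and $b(x)$ then telescopes to $p(x,r)/p(x_M^*,x_{-M},r)$, as in \cite{brook}. The right side involves only the observed data law and patterns with fewer zeros than $r$.

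\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
In (a) we have $\G^+=\G^-$, so the claim is Theorem~\ref{thm:main}.

In (b), no indicator is adjacent to a member of $\W$. The edges at indicators are therefore the same in $\G$, $\G^-$ and $\G^+$, and all of them are directed. Consider an e-colluding path $X_i=V_0,\dots,V_m=R_k$ in any of the three graphs. If its last edge is $V_{m-1}\to R_k$, then $V_{m-1}$ is not a collider, so $m=1$ and the path is e-self-censoring. Otherwise $V_{m-1}$ is a child of $R_k$, hence an indicator $R_j$ and a collider. The preceding edge is then $V_{m-2}\to R_j$, so $m=2$ and the path is an e-colluder. Thus the three graphs have the same e-colluding paths, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
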